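\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{cor}{Corollary}[theorem]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Approximating Quadratic 0-1 Programming\\ with Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a quadratic function of $n$ binary variables under $p$ linear constraints, with all coefficients non-negative (PIQP). The number of constraints is part of the input.

For every fixed $\epsilon>0$ we give a deterministic polynomial-time algorithm with approximation ratio $O(p^2+p^{1/60}n^{1/4+\epsilon})$, and in particular one with ratio $O(p^2+n^{0.2522})$. The ratio does not depend on the size of the coefficients. Earlier algorithms have ratio $O^*(a_{max}\sqrt n)$ for $p\le\log n$, where $a_{max}$ is the largest constraint coefficient and $O^*$ omits logarithmic factors, and $O(n^{2/5+\epsilon})$ for $p=1$. Extending a one-constraint algorithm by adding up the constraints multiplies its ratio by $p^2$; in our bound $p^2$ is an additive term. For $n^{0.1261}\le p\le n$ our ratio is $O(p^2)$, and the exponent $2$ is optimal unless $P=NP$. The algorithm searches subgraphs obtained by repeated restriction to neighborhoods, and combines them greedily using prices on the constraints.
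\end{abstract}

\section{Introduction}

The subject of this paper is the {\em Positive 0-1 Quadratic Program} (PIQP) of Kapoor and Kaul \cite{KK}:
\begin{eqnarray*}
\max \ x^TBx &+& c^Tx\\
{\rm subject\ to}\\
a_i^Tx &\le& W_i, \ \ i=1,\ldots,p\\
x &\in& \{0,1\}^n .
\end{eqnarray*}
All the data are non-negative rationals. We think of the variables as items and of the constraints as budgets. Kapoor and Kaul combined a greedy method with randomized rounding of a second-order cone program. For $p\le\log n$ they obtained the ratio $O(a_{max}\sqrt n\log^{2+\gamma}n)$ for any fixed $\gamma>0$, where $a_{max}$ is the largest entry of the integer constraint matrix. We put no restriction on $p\ge1$, and ask how the ratio must grow with $n$ and $p$ together.

The case $p=1$ is the {\em Quadratic Knapsack Problem} (QKP) \cite{GHS}. It has approximation schemes when the support of $B$ is series-parallel \cite{RW}, or has bounded treewidth or is planar \cite{PS}. For general support the best published ratio we know is Taylor's $O(n^{2/5+\epsilon})$ \cite{Taylor}. QKP contains the {\em Densest $k$-Subgraph problem}, for which Bhaskara, Charikar, Chlamt\'a\v{c}, Feige and Vijayaraghavan \cite{BCCFV} achieved $O(n^{1/4+\epsilon})$, improving on \cite{FKP}. They also describe a planted problem that is a barrier to any exponent below $1/4$.

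The standard way to handle several constraints is to scale them to a common budget and add them up. The small items of an optimal solution then fall into $O(p)$ groups, any two of which fit into one budget, so a factor $O(p^2)$ is lost. With Taylor's algorithm this gives $O(p^2n^{2/5+\epsilon})$. Some loss is necessary, since even a linear objective under $p$ packing constraints expresses the independent set problem on $p$ vertices \cite{CQT}. The question is whether the loss due to the constraints must multiply the loss due to the quadratic objective.

Many constraints cause a second difficulty, even when all items are small. The algorithm of \cite{BCCFV} finds small dense subgraphs and takes their union. With many budgets a small subgraph may already be infeasible, because all of its items may draw on the same budget. This also occurs in {\em Label Cover} and {\em Max 2-CSP}, which have one constraint for each variable. See Charikar, Hajiaghayi and Karloff \cite{CHK}, and Chlamt\'a\v{c}, Manurangsi, Moshkovitz and Vijayaraghavan \cite{CMMV}, who carry the method of \cite{BCCFV} over to semi-random instances of those problems.

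\subsection{Our Results and an Outline}

We give a deterministic polynomial-time algorithm that approximates PIQP to within
\[ O\!\left(p^2+p^{1/60}\,n^{1/4+\epsilon}\right) \]
for any fixed $\epsilon>0$ (Theorem~\ref{thm:main}). Its output satisfies every budget exactly. The two losses therefore add, up to the factor $p^{1/60}$. For example, at $p=n^{1/8}$ the ratio falls from $O(n^{0.65+\epsilon})$ to $O(n^{0.2521})$. For $p\ge n^{0.1261}$ the ratio is $O(p^2)$, while a ratio $p^{2-\epsilon}$ is NP-hard to achieve when $p$ is any fixed power $n^{\theta}$, $0<\theta\le1$ (Theorem~\ref{thm:hard}).

For every $p$ our bound is within $O(n^{1/480+\epsilon})$ of $p^2+n^{1/4}$. We do not know how to remove this last factor. The exponent of the running time depends only on $\epsilon$, but it is very large.

The main tools are the following.
\begin{enumerate}
\item A greedy method with prices on the constraints, in the style of \cite{PST,GK}. It reduces the problem to finding one feasible fractional solution with a large benefit per unit price.

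\item A family of subgraphs closed under restriction to the neighborhood of a vertex and to a side of another member. The first operation is the ``hair step'' of \cite{BCCFV}. Grouping by weight and degree is standard \cite{FKP,CDK,Taylor}. In \cite{BCCFV} the analysis follows one fixed caterpillar. Here it follows a chain of local maxima of a potential function with a varying parameter, and this is the new part of the proof.
\end{enumerate}

Section~2 disposes of the linear term and the large items, and states the regularization lemma. Section~3 gives the greedy method. Section~4 describes and analyzes the search for a subgraph, and then proves the approximation and hardness theorems. The appendix contains the proofs of the regularization lemma and of a numerical inequality.

\section{Preliminaries}

\subsection{Preliminaries-A}

After moving the diagonal of $B$ into $c$ we may write the objective as $F(x)+c^Tx$, where
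\[ F(x)=\sum_{u<v}b_{uv}x_ux_v . \]
From now on $B=(b_{uv})$ is symmetric with zero diagonal, so that $F(x)=\frac12x^TBx$. We delete every item that is infeasible by itself, set $b_{uv}=0$ if the pair $\{u,v\}$ is infeasible, and scale the budgets to $1$. (A row with $W_i=0$ is now a zero row.) Let $A=(a_{iv})$ be the constraint matrix and
\[ P=\{x\in[0,1]^n : Ax\le\one\}. \]
The polytope $P$ is closed downwards and contains all unit vectors. We write $\one_X$ for the indicator vector of a set $X$.

The first lemma is well known, and appears in the appendix of \cite{KK}.

\begin{lemma}\label{lem:linear}
A non-negative linear function of 0-1 variables can be maximized under $p$ packing constraints to within a factor $p+1$ in polynomial time.
\end{lemma}
\begin{proof}
Remove the items that do not fit alone. An optimal vertex of the linear relaxation has at most $p$ fractional coordinates. Return the best among its integral part and the single items with fractional coordinates.
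\end{proof}

Call item $v$ {\em light} if $\sum_i a_{iv}\le1/4$, and {\em heavy} otherwise. The {\em PIQPL problem} is the restriction of PIQP to instances in which $c=0$, all items are light, and $p\le n$.

\begin{claim}\label{cl:light}
A $\rho(n,p)$-approximation to PIQPL gives an $O(p^2+\rho(n,p))$-approximation to PIQP.
\end{claim}
\begin{proof}
The value of an optimal solution consists of the linear term, the pairs that contain a heavy item, and the pairs of light items. Lemma~\ref{lem:linear} recovers the first part to within a factor $p+1$.

A feasible set contains at most $4p$ heavy items. For each item $u$, select $u$ and apply Lemma~\ref{lem:linear} to $\sum_{v\ne u}b_{uv}x_v$ with the remaining budgets. The best of these solutions recovers the second part to within a factor $4p(p+1)$.

If $p>n$, the best single pair recovers the third part to within a factor $n^2\le p^2$. Otherwise set $c$, and the columns and benefits of the heavy items, to zero. Apply the algorithm for PIQPL and omit the heavy items from its output. We return the best solution found.
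\end{proof}

For light items it is enough to find a fractional solution. The proof uses the iterated rounding of \cite{BF,KLRTVV}.

\begin{lemma}\label{lem:round}
Given an instance of PIQPL and $z\in P$, one can find in polynomial time a 0-1 vector $x\in P$ with $F(x)\ge F(z)/16$.
\end{lemma}
\begin{proof}
We first show that for any $w\ge0$ we can find a 0-1 vector $y$ with $Ay\le\frac12\one$ and $w^Ty\ge w^Tz/4$. Initially all rows are active. Take an optimal vertex of the program that maximizes $w^Ty$ over $y\in[0,1]^n$ subject to $a_i^Ty\le1/4$ for the active rows, and fix its integral coordinates permanently. If $r>0$ coordinates are fractional, then at least $r$ rows are active. The entries of these $r$ columns sum to at most $r/4$, so some active row has sum at most $1/4$ on them. Deactivate that row and repeat. The final load of the row is at most $1/2$. The optimum never decreases, and $z/4$ is feasible at the start.

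Use this with $w=Bz$ to get $y$, and then with $w=By$ to get $y'$. The coordinatewise maximum $x$ of $y$ and $y'$ lies in $P$, and $x^TBx\ge y^TBy'\ge z^TBz/16$.
\end{proof}

\subsection{Preliminaries-B}

We regard a set $E\subseteq[n]\times[n]$ as a bipartite graph with sides $s=1,2$. The side opposite to $s$ is $\bar s$, and $V_s(E)$ is the set of non-isolated vertices on side $s$. For a set $X$ of items let
\[ \rk(X)=\max\Big\{\sum_{v\in X}x_v : x\in P\Big\}. \]
Put $\Lambda=\lceil\log_2(4n)\rceil$ and $L=32\Lambda^4$. A non-empty graph $E$ is {\em tidy} if both of its sides $X=V_s(E)$ satisfy:
\begin{enumerate}
\item[(T1)] the degrees of any two vertices of $X$ are within a factor $L$ of each other;
\item[(T2)] $\frac{\rk(X)}{L|X|}\one_X\in P$.
\end{enumerate}
Condition (T2) says that a uniform vector on $X$ can carry nearly as much mass as any feasible vector on $X$. The next lemma is proved in the appendix.

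\begin{lemma}\label{lem:tidy}
Every $E\subseteq[n]\times[n]$ can be partitioned in polynomial time into $O(\log^5n)$ tidy graphs.
\end{lemma}

We call the graphs produced by this lemma the {\em parts} of $E$.

\section{A Greedy Approach}

Fix an instance of PIQPL with optimum $\OPT>0$. A {\em price vector} is a vector $\omega$ such that
\[ \omega_v\ge 1/n \ \text{ and }\ a_{iv}\le p\,\omega_v \ \text{ for all } i,v,
\qquad \omega^Tx\le3 \ \text{ for all } x\in P. \]
In particular $\omega_v\le3$. A {\em $\rho$-oracle} is an algorithm that, given a price vector, returns $z\in P$ with
\[ \omega^Tz\ge n^{-4}\qquad\text{and}\qquad \frac{F(z)}{\omega^Tz}\ge\frac{\OPT}{\rho}. \]

Let $a_{p+1},\ldots,a_{p+n}$ be the unit vectors, so that they express the constraints $x_v\le1$. The greedy algorithm is as follows.
\begin{enumerate}
\item Set $y=0$.
\item Let $\theta$ be the probability vector on $\{1,\ldots,p+n\}$ with $\theta_i$ proportional to $2^{\lfloor a_i^Ty\rfloor}$. Call the oracle with the price vector
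\[ \omega=\sum_{i=1}^{p+n}\theta_ia_i+\frac1p\sum_{i=1}^pa_i+\frac1n\one . \]
Add its answer $z$ to $y$, and pay $\omega^Tz$.
\item If the total paid is less than $1$, go to step 2.
\end{enumerate}

\begin{theorem}\label{thm:greedy}
A polynomial-time $\rho$-oracle gives a polynomial-time $O(\rho\log^2n)$-approximation to PIQPL.
\end{theorem}
\begin{proof}
There are at most $n^4$ rounds, and the total paid lies in $[1,4]$. Since $F(y+z)\ge F(y)+F(z)$ for non-negative vectors, at the end $F(y)\ge\OPT/\rho$.

Let $\Psi=\sum_{i\le p+n}2^{a_i^Ty}$. We have $2^{a_i^Ty}\le2\theta_i\Psi$, and $2^t\le1+t$ for $t\in[0,1]$. So a round multiplies $\Psi$ by at most $1+2\sum_i\theta_ia_i^Tz\le\exp(2\omega^Tz)$. At the end $\Psi\le2ne^8$, and hence $y/\log_2(2ne^8)\in P$. Apply Lemma~\ref{lem:round} to this vector.
\end{proof}

\section{Restriction Algorithm}

In this section we construct the oracle, and then derive the bounds for PIQP.

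\subsection{A Restriction Method}

We will prove the following.

\begin{theorem}\label{thm:oracle}
For every fixed $\epsilon>0$, PIQPL has a deterministic polynomial-time $\rho$-oracle with
\[ \rho\le(\log n)^{O_\epsilon(1)}\max\left\{p^{100/51},\ p^{1/60}n^{1/4+\epsilon}\right\}. \]
\end{theorem}

Let $q$ be a large integer depending on $\epsilon$, and put $\delta=1/q$ and $t^*=3(4q^2+1)^q$. We may assume that $n$ is large in terms of $q$, since for bounded $n$ we can return an optimal solution. The oracle works as follows.

\begin{enumerate}
\item Let $b_{max}=\max b_{uv}$. Group the ordered pairs $(u,v)$ with $b_{uv}\ge b_{max}/n^2$ by the integer parts of $\log_2b_{uv}$, $\log_2\omega_u$ and $\log_2\omega_v$. Let $\cF_0$ consist of the parts of these $O(\log^3n)$ groups.

\item For $t=0,\ldots,t^*-1$, form $\cF_{t+1}$ by adding graphs to $\cF_t$. For every $E\in\cF_t$ and every side $s$, call a set $X$ {\em allowed at stage $t$} if
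\begin{itemize}
\item $X$ is the neighborhood in $E$ of a vertex on side $\bar s$, or
\item $X=V_s(E')$ for some $E'\in\cF_t$.
\end{itemize}
For each allowed $X$, take the edges of $E$ whose end on side $s$ lies in $X$, and add the parts of this graph.

\item For every $E\in\cF_{t^*}$ and all powers of two $\mu_1,\mu_2\in[n^{-3},1]$ such that $\mu_s\one_{V_s(E)}\in P$ for $s=1,2$, form
\[ z=\tfrac12\big(\mu_1\one_{V_1(E)}+\mu_2\one_{V_2(E)}\big). \]
Return the $z$ with the largest value of $F(z)/\omega^Tz$.
\end{enumerate}

We have $|\cF_t|\le n^{O(2^t)}$, so the running time is polynomial. Every candidate $z$ lies in $P$ and has price at least $n^{-4}$.

\paragraph{States.}
In the analysis $\lg$ is the logarithm to base $n$, and $o(1)$ stands for $O_q(\log\log n/\log n)$.

Let $S$ be an optimal set of items. Since $b_{max}\le\OPT$, the pairs ignored in step~1 account for at most half of its value. So there are $E_0\in\cF_0$ and a part $H_0$ of $E_0\cap(S\times S)$ with
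\begin{equation}\label{eq:base}
\beta|H_0|\ge n^{-o(1)}\OPT ,
\end{equation}
where $\beta$ is the least benefit of an edge of $E_0$.

A {\em state} is a pair $\sigma=(E,H)$ of tidy graphs with $E\in\cF_{t^*}$, $E\subseteq E_0$ and $H\subseteq E\cap H_0$. Thus the algorithm knows $E$, while $H$ is a piece of the optimal solution inside $E$. The {\em depth} of $\sigma$ is the least $t$ with $E\in\cF_t$. We write $(E',H')\subseteq(E,H)$ if $E'\subseteq E$ and $H'\subseteq H$. A state has the parameters
\[
\begin{array}{llll}
M=\lg|E|, & N_s=\lg|V_s(E)|, & T=N_1+N_2-M, & D_s=N_s-T,\\[2pt]
m=\lg|H|, & k_s=\lg|V_s(H)|, & J=k_1+k_2-m, & d_s=k_s-J.
\end{array}
\]
The graph $E$ has density $n^{-T}$. As $D_s=M-N_{\bar s}$, condition (T1) shows that each vertex of $V_{\bar s}(E)$ has $n^{D_s\pm o(1)}$ neighbors on side $s$. The numbers $J$ and $d_s$ have the same meaning for $H$. All parameters lie in $[0,1]$, except that $M,m\in[0,2]$.

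By (T1) we have $d_s\le D_s+o(1)$. In passing to a smaller state, $M,m,N_s,k_s$ do not increase, and $D_s,d_s$ increase by at most $o(1)$.

Let $\sigma_0=(E_0,H_0)$, $K_s=k_s(\sigma_0)$ and $J_0=J(\sigma_0)$. We measure the loss of degree in the optimal solution by
\[ \xi_s(\sigma)=d_s(\sigma_0)-d_s(\sigma)\ge-o(1),\qquad \xi=\max\{\xi_1,\xi_2\}. \]

\begin{lemma}\label{lem:restrict}
Let $\sigma=(E,H)$ have depth at most $t<t^*$. Let $X$ be allowed at stage $t$ for $E$ and side $s$, and let $\emptyset\ne Y\subseteq X\cap V_s(H)$. Then there is a state $\sigma'\subseteq\sigma$ of depth at most $t+1$ with
\[ N_s(\sigma')\le\lg|X|,\qquad k_s(\sigma')=\lg|Y|\pm o(1),\qquad d_{\bar s}(\sigma')=d_{\bar s}(\sigma)\pm o(1). \]
Moreover $m(\sigma')\ge\lg|Y|+d_{\bar s}(\sigma)-o(1)$ and $M(\sigma')\le\lg|X|+D_{\bar s}(\sigma)+o(1)$.
\end{lemma}
\begin{proof}
At least $|Y|n^{d_{\bar s}(\sigma)}/L$ edges of $H$ have their end on side $s$ in $Y$. Among the parts added in step~2 for $E,s,X$, let $E'$ contain the most of these edges. Let $H'$ be the largest part of the set of these edges in $E'$, and put $\sigma'=(E',H')$. The bounds on $N_s$, $M$ and $m$ follow. Finally, $m(\sigma')=k_s(\sigma')+d_{\bar s}(\sigma')$, where the two summands are at most $\lg|Y|$ and $d_{\bar s}(\sigma)+o(1)$. So both bounds are attained up to $o(1)$.
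\end{proof}

If $X$ and $Y$ are the neighborhoods in $E$ and in $H$ of one vertex of $V_{\bar s}(H)$, we call $\sigma'$ a {\em hair of $\sigma$ on side $s$}. In that case $\lg|X|=D_s(\sigma)\pm o(1)$ and $\lg|Y|=d_s(\sigma)\pm o(1)$.

\subsection{Analyzing the Budgets}

There are two ways to scale a state so that it fits the budgets. We can match the size of $H$, which is known to be feasible. Or we can spend only a $1/p$ fraction of the total price, which is safe even if all the items use the same budget. Put $\pi=\lg p\in[0,1]$ and
\[ h(\sigma)=\min\Big\{\max\{K_1-k_1,\,K_2-k_2\},\ \ \max\{\pi,\,K_1-N_1,\,K_2-N_2\}\Big\}. \]
Define
\[ \ell=\min_\sigma\big(T(\sigma)+h(\sigma)\big)-J_0,\qquad \Theta=J_0+\ell . \]

\begin{lemma}\label{lem:ratio}
The algorithm is a $\rho$-oracle with $\rho=n^{\ell+o(1)}$.
\end{lemma}
\begin{proof}
The prices on $V_s(E_0)$ are within a factor $2$ of each other, and $V_s(H_0)\subseteq S$ has total price at most $3$. So each item of $V_s(E_0)$ has price at most $6n^{-K_s}$.

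Let $(E,H)$ attain the minimum in the definition of $\ell$. Let $\mu_s$ be $n^{K_s-h-N_s}/L$ rounded down to a power of two. Then $\mu_s\ge n^{-3}$. If $h$ equals the first term of its definition, then $n^{K_s-h}\le n^{k_s}\le\rk(V_s(E))$, and $\mu_s\one_{V_s(E)}\in P$ by (T2). If $h$ equals the second term, then $\mu_s\le1$, and the load of $\mu_s\one_{V_s(E)}$ on any budget is at most $6pn^{-K_s}\cdot n^{K_s-\pi}/L\le1$.

So the corresponding $z$ is considered in step~3. Its price is at most $6n^{-h}$, and
\[ F(z)\ge\tfrac18\beta\mu_1\mu_2|E|\ge\beta\,n^{K_1+K_2-2h-T-o(1)}=\beta|H_0|\,n^{-\ell-h-o(1)}. \]
Now use (\ref{eq:base}).
\end{proof}

The definition of $\ell$ limits the density of every state.

\begin{lemma}\label{lem:density}
Every state satisfies $T\ge J+\ell-\xi$. Every state with $\xi\le\ell-\delta$ satisfies $T\ge\Theta-\pi$.
\end{lemma}
\begin{proof}
We have $T+h\ge\Theta$. The first statement follows since $K_s-k_s=\xi_s+J_0-J$. If $T<\Theta-\pi$, then $T+K_s-N_s\ge\Theta$ for some $s$. This says $D_s\le d_s(\sigma_0)-\ell$. As $d_s\le D_s+o(1)$, we get $\xi_s\ge\ell-o(1)>\ell-\delta$.
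\end{proof}

In particular $T(\sigma_0)\ge\Theta$. Since $N_s(\sigma_0)\le1$, this gives
\begin{equation}\label{eq:size}
\Theta+D_s(\sigma_0)\le1\qquad(s=1,2).
\end{equation}

\subsection{Analyzing the Objective Function}

It remains to bound $\ell$. We write $x\gtrsim y$ if $x\ge y-O(\delta)$ with an absolute constant. Theorem~\ref{thm:oracle} follows from Lemma~\ref{lem:ratio} and the next lemma, with $\delta$ a small multiple of $\epsilon$.

\begin{lemma}\label{lem:main}
If $\ell\ge1/4$ and $\pi\le0.51\ell$, then $1\gtrsim4\ell-\pi/15$.
\end{lemma}

We assume the hypotheses of the lemma throughout this subsection. The plan is to follow a chain of states in which $E$ shrinks much faster than $H$, until $H$ has lost a factor $n^\ell$ in degree. This forces $E_0$ to have large degrees, and (\ref{eq:size}) then bounds $\ell$. Along the way the density of $E$ may exceed $n^{-\Theta}$ by a factor of up to $p$. By Lemma~\ref{lem:density}, such an excess must be accompanied by an early loss of degree in $H$, and we show that this compensates for most of it.

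\paragraph{A chain of states.}
For $0\le i\le q$ put
\[ \gamma_i=i\delta,\qquad \Phi_i=m-\gamma_iM\in[-2,2],\qquad r_i=3(4q^2+1)^{q-i}. \]
We define states $\sigma_0\supseteq\sigma_1\supseteq\cdots\supseteq\sigma_q$ and bounds $t_i$ on their depths, with $t_0=0$. For $i\ge1$ start from $(\sigma,t)=(\sigma_{i-1},t_{i-1})$. As long as some $\sigma'\subseteq\sigma$ of depth at most $t+r_i$ has $\Phi_i(\sigma')>\Phi_i(\sigma)+\delta^2$, replace $(\sigma,t)$ by $(\sigma',t+r_i)$. Let $(\sigma_i,t_i)$ be the final pair. There are at most $4q^2$ replacements, so
\[ t_i+r_i\le t_{i-1}+r_{i-1}\le t^*. \]
By construction,
\begin{equation}\label{eq:stable}
\Phi_i(\sigma')\le\Phi_i(\sigma_i)+\delta^2\quad\text{for all $\sigma'\subseteq\sigma_i$ of depth at most $t_i+r_i$.}
\end{equation}
This also holds for $i=0$, because $\Phi_0=m$.

\begin{claim}\label{cl:stable}
For every $i$ we have $(J-\gamma_iT)(\sigma_i)\ge-2\delta^2$. If $\sigma'\subseteq\sigma_i$ has depth less than $t_i+r_i$, then for $s=1,2$,
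\[ (k_s-\gamma_iN_s)(\sigma')\le(k_s-\gamma_iN_s)(\sigma_i)+2\delta^2 . \]
\end{claim}
\begin{proof}
Note that $\Phi_i=(k_s+d_{\bar s})-\gamma_i(N_s+D_{\bar s})$. Apply Lemma~\ref{lem:restrict} to $\sigma_i$ with $t=t_i+r_i-1$, and apply (\ref{eq:stable}) to the resulting state. For all $X,Y$ as in that lemma we get
\[ \lg|Y|-\gamma_i\lg|X|\le(k_s-\gamma_iN_s)(\sigma_i)+\delta^2+o(1). \]
The sets that define a hair give the first statement. For the second, let $\sigma'=(E',H')$ and take $X=V_s(E')$, $Y=V_s(H')$.
\end{proof}

Let $\nabla_i$ denote the value of a parameter at $\sigma_{i-1}$ minus its value at $\sigma_i$. Put $e_i=\delta(\nabla_iN_1+\nabla_iN_2)+2\delta^2\ge0$, so that $\sum_ie_i\le4\delta$. Claim~\ref{cl:stable} for $i-1$ gives $\nabla_ik_s\ge\gamma_i\nabla_iN_s-e_i$. Also $\nabla_im\le\gamma_i\nabla_iM$, since $\Phi_i(\sigma_i)\ge\Phi_i(\sigma_{i-1})$. From $d_s=m-k_{\bar s}$ and $J=k_1+k_2-m$ we conclude that
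\begin{equation}\label{eq:step}
\nabla_id_s\le\gamma_i\nabla_iD_s+e_i,\qquad \nabla_iJ\ge\gamma_i\nabla_iT-2e_i .
\end{equation}

We regard each parameter as a step function of $\gamma\in[0,1]$, by evaluating it at $\sigma_{\lfloor q\gamma\rfloor}$. Define
\[ R(\gamma)=J(\gamma)-J_0+\gamma\big(\Theta-T(\gamma)\big). \]
Then $R(0)=0$, and by (\ref{eq:step}) the upward jumps of $R$ total at most $8\delta$. Between the jumps $R'=\Theta-T$. Hence Lemma~\ref{lem:density} gives
\begin{equation}\label{eq:R}
R+(1-\gamma)R'=J-T+\ell\le\xi .
\end{equation}

\paragraph{The stopping point.}
Let $j$ be the largest index such that $\xi(\sigma_i)\le\ell-2\delta$ for all $i\le j$. Put
\[ g=\gamma_j,\qquad Z=J(g)-gT(g). \]
By Claim~\ref{cl:stable}, $Z\gtrsim0$. By Lemma~\ref{lem:density}, $R'\le\pi$ on $[0,g]$, and so $R(g)\le\pi+8\delta$. The definition of $R(g)$ can be written as
\begin{equation}\label{eq:theta}
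(1-g)\Theta=\ell+Z-R(g).
\end{equation}
Since $\Theta\le1$, we get $1-g\gtrsim\ell-\pi\ge0.1225$. Thus $g\le0.9$ for small $\delta$, and $j<q$.

The two sides play symmetric roles, so we may assume $\xi_1(\sigma_{j+1})>\ell-2\delta$. Summing the first inequality of (\ref{eq:step}) over $i\le j+1$, and using $\nabla_iD_1\ge-o(1)$, gives $g\gtrsim\ell$. Therefore
\[ \tfrac15\le g\le\tfrac9{10},\qquad \nu:=\frac g{1-g}\in\big[\tfrac14,9\big]. \]
Note that $1/(1-g)=1+\nu$ and $1/g=1+1/\nu$. The early loss of degree is measured by
\[ C_s=\int_0^g\frac{\xi_s(\gamma)\,d\gamma}{\max\{\gamma,1/20\}^2}\ge-o(1),\qquad C=C_1+C_2 . \]

\begin{claim}\label{cl:sides}
We have
\begin{equation}\label{eq:A}
1\gtrsim\Theta+C_1+\ell/g .
\end{equation}
In addition, at least one of the following holds:
\begin{eqnarray}
1&\gtrsim&\Theta+C_2+(\ell-2Z)/g, \label{eq:B1}\\
1&\gtrsim&3\Theta+C_2-2\pi. \label{eq:B2}
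\end{eqnarray}
\end{claim}
\begin{proof}
For $0<\gamma\le g$ let $w(\gamma)=1/g+\int_\gamma^g\max\{u,1/20\}^{-2}du$. Then $w(\gamma)\le\min\{1/\gamma,40\}$. By (\ref{eq:step}) and $\nabla_iD_s\ge-o(1)$,
\[ D_s(\sigma_0)-D_s(g)\gtrsim\sum_{i=1}^jw(\gamma_i)\nabla_id_s=\frac{\xi_s(g)}g+C_s . \]
Together with (\ref{eq:size}) this gives
\begin{equation}\label{eq:star}
1\gtrsim\Theta+C_s+\frac{\xi_s(g)}g+D_s(g).
\end{equation}

For side $1$, apply (\ref{eq:step}) with $i=j+1$. Since $\nabla_{j+1}D_1\le D_1(g)$, it gives $gD_1(g)\gtrsim\ell-\xi_1(g)$. This proves (\ref{eq:A}).

For side $2$, let $\tau_0=\sigma_j$, and for $a=1,2$ let $\tau_a$ be a hair of $\tau_{a-1}$ on side $2$. By Lemma~\ref{lem:restrict}, up to errors $o(1)$,
\begin{align*}
D_2(\tau_{a-1})&\ge N_2(\tau_a)=T(\tau_a)+D_2(\tau_a),\\
d_2(\tau_{a-1})&=k_2(\tau_a)=J(\tau_a)+d_2(\tau_a),\\
d_1(\tau_{a-1})&=d_1(\tau_a).
\end{align*}
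Consequently
\begin{equation}\label{eq:hairs}
D_2(g)\gtrsim T(\tau_1)+T(\tau_2),\qquad \xi_2(\tau_2)=\xi_2(g)+J(\tau_1)+J(\tau_2)\pm o(1).
\end{equation}
Next, $J-gT=(k_1-gN_1)-d_1+gD_1$. In passing from $\sigma_j$ to $\tau_a$, the first term grows by at most $2\delta^2$. This is Claim~\ref{cl:stable}, which applies because $r_j\ge3$. The other two terms grow by at most $o(1)$. Hence
\[ gT(\tau_a)\gtrsim J(\tau_a)-Z\qquad(a=1,2). \]

If $\xi_2(\tau_2)>\ell-2\delta$, then (\ref{eq:hairs}) yields $gD_2(g)\gtrsim\ell-\xi_2(g)-2Z$, and (\ref{eq:star}) gives (\ref{eq:B1}). Otherwise both $\tau_1$ and $\tau_2$ have $\xi\le\ell-2\delta+o(1)$. Then $T(\tau_a)\ge\Theta-\pi$ for $a=1,2$ by Lemma~\ref{lem:density}, and (\ref{eq:star}) and (\ref{eq:hairs}) give (\ref{eq:B2}).
\end{proof}

We also need a lower bound on $\Theta$. Define
\[ G(\lambda)=\Big(\sqrt{\nu+\lambda}-\sqrt{\lambda(1+1/\nu)}\Big)^2 . \]

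\begin{claim}\label{cl:theta}
For every $\lambda\in[\frac1{16},\frac12]$ we have $\Theta\gtrsim(1+\nu)(\ell+Z)-\lambda C-G(\lambda)\pi$.
\end{claim}
\begin{proof}
Since $G(\nu^2)=0$ and $\nu^2\ge1/16$, the case $\lambda>\nu^2$ follows from the case $\lambda=\nu^2$. So assume $\lambda\le\nu^2$. Put
\[ Q=\frac1{1-g}+\frac\lambda g,\qquad \alpha=\sqrt{\lambda/Q}. \]
The condition $\lambda\le\nu^2$ is equivalent to $\alpha\le g$. Also $\alpha^{-2}\le165$, so $\alpha>1/20$. Define a continuous function on $[0,g]$ by
\[ \phi(\gamma)=\frac{\lambda(1-\alpha)^2}{\alpha^2(1-\gamma)}\quad(\gamma\le\alpha),\qquad
\phi(\gamma)=Q-\frac\lambda\gamma\quad(\gamma\ge\alpha). \]
It is positive and satisfies $\phi(g)=1+\nu\le10$ and $0\le\phi'\le\lambda\max\{\gamma,1/20\}^{-2}$. The function $\phi-(1-\gamma)\phi'$ is zero on $[0,\alpha]$, and equals $Q-\lambda/\gamma^2\ge0$ on $[\alpha,g]$. Between the jumps of $R$, inequality (\ref{eq:R}) and $R'\le\pi$ give
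\begin{align*}
(\phi R)'&=\phi'\cdot\big(R+(1-\gamma)R'\big)+\big(\phi-(1-\gamma)\phi'\big)R'\\
&\le\phi'\,\xi+\big(\phi-(1-\gamma)\phi'\big)\pi .
\end{align*}
The upward jumps of $\phi R$ total at most $80\delta$, and $\xi\le\xi_1+\xi_2+o(1)$. Integrating,
\[ (1+\nu)R(g)\le\lambda C+\pi\int_\alpha^g\Big(Q-\frac\lambda{\gamma^2}\Big)d\gamma+O(\delta). \]
The integral equals $(\sqrt{Qg}-\sqrt{\lambda/g})^2=G(\lambda)$. Now use (\ref{eq:theta}).
\end{proof}

We finish the proof of Lemma~\ref{lem:main} by considering the two alternatives of Claim~\ref{cl:sides}.

\paragraph{Case 1:} Inequality (\ref{eq:B1}) holds.

Let $\lambda=\min\{1/2,\nu/2,\nu^2\}$. Add (\ref{eq:A}) and (\ref{eq:B1}) with weights $1-\lambda\ge\lambda$ and $\lambda$, and apply Claim~\ref{cl:theta}:
\begin{align*}
1&\gtrsim\Theta+\lambda C+(1+1/\nu)(\ell-2\lambda Z)\\
&\gtrsim(2+\nu+1/\nu)\ell+(1+\nu)(1-2\lambda/\nu)Z-G(\lambda)\pi .
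\end{align*}
The coefficient of $Z$ is non-negative, so that term can be dropped. Claim~\ref{cl:numeric} in the appendix states that $\nu+1/\nu-2\ge0.51\,(G(\lambda)-1/15)$. As $\pi\le0.51\ell$ and $\nu+1/\nu\ge2$, it follows that $(\nu+1/\nu-2)\ell\ge(G(\lambda)-1/15)\pi$. Hence $1\gtrsim4\ell-\pi/15$.

\paragraph{Case 2:} Inequality (\ref{eq:B2}) holds.

Since $(\nu+\frac14)(1+\frac1\nu)\ge\frac94$, we have $G(\frac14)\le\nu+\frac1{4\nu}-1$. Average (\ref{eq:A}) and (\ref{eq:B2}), and apply Claim~\ref{cl:theta} with $\lambda=1/4$:
\begin{align*}
1&\gtrsim2\Theta+\tfrac12C+\tfrac12(1+1/\nu)\ell-\pi\\
&\gtrsim\tfrac52\ell+\pi+\Big(2\nu+\frac1{2\nu}\Big)(\ell-\pi)\ \ge\ \tfrac92\ell-\pi .
\end{align*}
This is at least $4\ell-\pi/15$, because $\frac{14}{15}\cdot0.51<\frac12$.

\medskip
This proves Lemma~\ref{lem:main}, and with it Theorem~\ref{thm:oracle}.

\subsection{Approximating PIQP}

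We now put the pieces together.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, PIQP with $n$ variables and any number $p$ of constraints has a deterministic polynomial-time approximation algorithm with ratio
\[ O\!\left(p^2+p^{1/60}\,n^{1/4+\epsilon}\right). \]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:oracle} with $\epsilon/2$, then Theorem~\ref{thm:greedy} and Claim~\ref{cl:light}. The logarithmic factors on the second term of Theorem~\ref{thm:oracle} are absorbed by $n^{\epsilon/2}$. Those on the first term are absorbed because $100/51<2$, which gives $p^{100/51}(\log n)^{O_\epsilon(1)}=O(\max\{p,n^{1/8}\}^2)$.
\end{proof}

\begin{cor}
PIQP has a deterministic polynomial-time $O(p^2+n^{0.2522})$-approximation. For $p\ge n^{0.1261}$ this ratio is $O(p^2)$.
\end{cor}
\begin{proof}
The term $p^{1/60}n^{1/4+\epsilon}$ is the geometric mean of $p^2$ and $n^{(30+120\epsilon)/119}$ with weights $1/120$ and $119/120$, and $30/119<0.2522$.
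\end{proof}

The exponent of $p$ in the corollary cannot be lowered. This follows by squaring the objective in the encoding of independent sets used by Chekuri, Quanrud and Torres \cite{CQT}.

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$ and a rational $\theta\in(0,1]$. Unless $P=NP$, PIQP with $n=\lceil p^{1/\theta}\rceil$ variables has no polynomial-time $p^{2-\epsilon}$-approximation.
\end{theorem}
\begin{proof}
Given a graph on $p$ vertices, introduce for each vertex $v$ a variable $x_v$ and the constraint $p\,x_v+\sum_{u\sim v}x_u\le p$. The feasible sets are exactly the independent sets. Take the objective $(\sum_vx_v)^2$, and add $n-p$ variables with zero coefficients. A $p^{2-\epsilon}$-approximation then approximates the maximum independent set to within $p^{1-\epsilon/2}$, which is NP-hard \cite{Hastad,Zuckerman}.
\end{proof}

\section{Appendix}

Lemma~\ref{lem:tidy} rests on a similar statement for sets of items.

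\begin{claim}\label{cl:uniform}
Every non-empty set $X$ of items can be partitioned in polynomial time into at most $\Lambda$ sets $X'$, each satisfying $\frac{\rk(X')}{8|X|}\one_{X'}\in P$.
\end{claim}
\begin{proof}
Start with the demand vector $y=\one_X$. In round $t=1,2,\ldots,4n$, use linear programming to find $x^t\in P$ with $x^t\le y$ and the largest coordinate sum, and subtract it from $y$. Let $t(v)$ be the first round after which $y_v<1/2$.

Suppose that all items of a set $Y\subseteq X$ have demand at least $1/2$ at the start of round $t$. Then each of the first $t$ rounds removes at least $\rk(Y)/2$ demand, so $\rk(Y)\le2|X|/t$. Single items have rank $1$, and therefore $t(v)\le2n$ for every $v$.

Let $X_i=\{v\in X:2^i\le t(v)<2^{i+1}\}$. At most $\Lambda$ of these sets are non-empty, and $\rk(X_i)\le2^{1-i}|X|$. The average of the first $2^{i+1}$ vectors $x^t$ lies in $P$ and is at least $2^{-i-2}\ge\rk(X_i)/(8|X|)$ on $X_i$.
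\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tidy}]
It suffices to find a tidy subgraph with at least $|E|/(2\Lambda^4)$ edges, since we can remove it and repeat.

Group the vertices of each side by the integer part of $\log_2$ of their degree, and split each group by Claim~\ref{cl:uniform}. This divides each side into at most $\Lambda^2$ sets. Choose two of these sets, $X_1'$ and $X_2'$, joined by at least $|E|/\Lambda^4$ edges. Let $X_s\supseteq X'_s$ be the corresponding groups, with degrees in $[\Delta_s,2\Delta_s)$. Then $|X_s|\Delta_s\le|E|$.

In $E\cap(X_1'\times X_2')$, repeatedly delete a vertex on either side $s$ whose current degree is less than $\Delta_s/(4\Lambda^4)$. At most $|E|/(2\Lambda^4)$ edges are lost, so the remaining graph $E'$ has at least $|E|/(2\Lambda^4)$ edges. Its degrees on each side are within a factor $8\Lambda^4$, which gives (T1). The set $Y=V_s(E')$ has $|Y|\ge|E'|/(2\Delta_s)\ge|X_s|/(4\Lambda^4)$. Thus
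\[ \frac{\rk(Y)}{L|Y|}\le\frac{\rk(X'_s)}{8|X_s|}, \]
and (T2) follows from Claim~\ref{cl:uniform}.
\end{proof}

Finally we verify the inequality used in Case~1.

\begin{claim}\label{cl:numeric}
For $\nu>0$ and $\lambda=\min\{1/2,\nu/2,\nu^2\}$ we have $\nu+1/\nu-2\ge0.51\,(G(\lambda)-1/15)$.
\end{claim}
\begin{proof}
For $\nu\le1/2$ we have $G(\lambda)=0$. For $1/2\le\nu\le1$ the function $\sqrt{G(\lambda)}=\sqrt{3\nu/2}-\sqrt{(\nu+1)/2}$ is increasing, so $G(\lambda)\le5/2-\sqrt6<1/15-0.016$. In both ranges the right side of the claim is negative.

For $\nu\ge1$ put $x=\nu-1$, $u=\nu+1/\nu-2=x^2/(1+x)$ and $y=x+u$. Then
\[ G(\lambda)=\tfrac52+\tfrac y2-\sqrt{6+y}. \]
Since $\sqrt{6.5}\ge\sqrt6+0.1$, concavity gives $\sqrt{6+y}\ge\sqrt6+\min\{0.2y,\,0.1\}$. Hence
\[ G(\lambda)-\tfrac1{15}\le\max\{0.3y-0.016,\ 0.5y-0.116\}. \]
It remains to note that
\begin{align*}
(1+x)\big(u-0.51(0.3y-0.016)\big)&=0.694x^2-0.14484x+0.00816,\\
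(1+x)\big(u-0.51(0.5y-0.116)\big)&=0.49x^2-0.19584x+0.05916,
\end{align*}
and that both quadratics have negative discriminant.
\end{proof}

\end{document}
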